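# Choice Modeling with Unknown Marginals: Efficient Learning for the Persistency Model and Conditional Hardness Under Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the menus offered to $N$ customers and one choice made by each, we wish to predict choice probabilities when each of $n$ products has its own unknown utility distribution. We show that the difficulty of this problem depends on how the marginal distributions are coupled. For the extremal coupling of the persistency model, we give a polynomial-time forecaster that requires only that the marginals be continuous with finite means. Up to logarithmic factors, its average total variation error is $O((n/N)^{1/6})$ on arbitrary menus and $O((n/N)^{1/3})$ on menus of bounded size. The second rate is minimax optimal, up to logarithms, for $n\le N\le n^4/64$. The guarantee allows adaptively chosen menus and is stable under misspecification. It extends, with an explicit dependence on the rank, to the choice of a basis of a matroid. It also extends to a fixed number of integer attributes, with running time polynomial in their range. In contrast, if random local pseudorandom generators with arbitrary polynomial stretch exist, no polynomial-time learner exists when the utilities are independent. Under the same assumption, none exists for the cross-nested logit model with unknown allocation parameters.

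*Key words:* marginal distribution model; choice functions; nonparametric estimation; online learning; computational complexity

## 1. Introduction

A customer is offered a subset $S$ of a catalog $\mathscr N=\{1,\dots,n\}$ and solves

$$
Z(\tilde U)=\max\{\tilde U'x:\ x\in\mathscr X\},\qquad \tilde U_j=\beta'a_j+\tilde\epsilon_j . \tag{1}
$$

Here $\mathscr X\subseteq\{0,1\}^S$ is the set of feasible selections, $a_j$ is a vector of observed attributes, and the error $\tilde\epsilon_j$ has distribution function $F_j$. In ordinary discrete choice, $\mathscr X$ consists of the unit vectors.

The marginals $F_j$ determine choice probabilities only after a joint distribution has been selected. The classical selection is independence. Natarajan, Song, and Teo (2009) selected instead a joint distribution that maximizes $E(Z(\tilde U))$. They proved that the resulting probabilities, called persistence values, solve

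$$
p=\arg\max\left\{\sum_{j\in S}\left(\beta'a_j\,x_j+\int_{1-x_j}^1F_j^{-1}(t)\,dt\right):\ x\in CH(\mathscr X)\right\}, \tag{2}
$$

where $CH$ denotes the convex hull. This is the marginal distribution model (MDM). A parametric version predicted travel choices about as well as, and often better than, cross-nested logit in their experiments. Its likelihood need not be concave, however, and they closed by asking about the use of convex optimization for calibration.

In practice the marginals are unknown, and an observation is a single choice from a menu that may never be offered again. We ask whether the choice probabilities can still be learned efficiently, without restricting the shapes of the marginals.

For discrete choice under the MDM, the answer is yes. At any fixed accuracy, the number of observations needed is nearly linear in $n$, which is already the number of parameters in a logit model with product-specific constants. Under independence the answer is no, subject to a standard cryptographic assumption. The extremal coupling was introduced to make choice probabilities easy to compute from known marginals. Our results show that it also makes them learnable when the marginals are unknown.

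## 2. Problem Formulation

A *situation* consists of a menu $S\subseteq\mathscr N$, a feasible set $\mathscr X$, and attributes $a_j\in\{0,\dots,L\}^d$ for $j\in S$, where $L\ge1$. The case $d=0$ is the usual assortment setting.

We take $\mathscr X$ to be the set of incidence vectors of the bases of a matroid on $S$, given by an independence oracle. Its rank $b\ge1$ is the number of products chosen, so ordinary discrete choice has $b=1$. Products that belong to every basis or to no basis require no prediction, and we assume they have been removed. Let $s$ and $m$ be upper bounds on $|S|$ and $b$. For $p,q\in CH(\mathscr X)$, put

$$
\tau(p,q)=\frac{\|p-q\|_1}{2b}\in[0,1].
$$

For $b=1$, this is the total variation distance.

An MDM is specified by any $\beta\in\mathbb R^d$ and any continuous distribution functions $F_1,\dots,F_n$ with finite means. The marginals need not have densities, and their supports may be unbounded or have gaps. Continuity makes the objective in (2) strictly concave, so $p$ is unique.

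In each period $t=1,\dots,N$, the forecaster sees a situation, announces $\hat p_t\in CH(\mathscr X_t)$, and observes a choice $y_t\in\mathscr X_t$. The situation may depend on the past in any way. Let $\mu_t$ be the conditional mean of $y_t$ given the past and the current situation. The prediction error and the distance of the data from the MDM are

$$
\mathrm{Err}=\frac1N\sum_{t=1}^NE\,\tau(\mu_t,\hat p_t),\qquad
\Delta=\inf_{\beta,F}\ \frac1N\sum_{t=1}^NE\,\tau(\mu_t,p_t), \tag{3}
$$

where $p_t$ solves (2) in situation $t$. If an MDM generates the choices, then $\Delta=0$. Our forecaster returns choice probabilities; it does not return estimates of the marginals.

Earlier estimation methods for the MDM require more structure or richer data. Mishra et al. (2014) study likelihood estimation for parametric marginals. Yan et al. (2022) estimate marginals from aggregate sales. Ruan et al. (2022) allow arbitrary marginals, start from choice probabilities on a collection of assortments, and find the best fit by mixed-integer convex programming. For individual choices, Lin et al. (2026) learn a perturbed utility model over a finite basis. Their estimator is consistent when a bilevel problem is solved globally, whereas their algorithm has stationarity guarantees.

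In machine learning, unknown link functions have been learned under Lipschitz conditions for scalar responses (Kalai and Sastry 2009, Kakade et al. 2011). For several classes, Agarwal et al. (2014) assume a finite basis for the inverse link. Chierichetti et al. (2026) learn the logit model in nearly linear time when the learner selects the menus.

We add three things to this literature.

First, we show that an incorrect forecast of an MDM is exposed by a statistic involving only pairwise comparisons of quantiles. The ordinal nature of the model is known from the characterizations of Fudenberg et al. (2015) and Ruan et al. (2022). Our inequality makes it quantitative, with constants that do not depend on the marginals.

Second, we construct a forecaster that keeps all such statistics small at once. Its ingredients have earlier sources. The closest is Hazan et al. (2012), who learn rankings from pairwise contests through a semidefinite relaxation. We also use matrix exponential weights (Tsuda et al. 2005) and the principle of choosing a forecast against the current test (Vovk et al. 2005, Foster and Hart 2021). As in Zhang et al. (2025), a mixture of points replaces a fixed point.

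Third, we prove conditional hardness for independent utilities and for cross-nested logit. The use of local pseudorandom generators follows Daniely and Vardi (2021). The new step is to construct models in which the entire vector of choice probabilities reveals only one prescribed bit.

## 3. Main Results

Throughout, $C$ denotes an absolute constant that may change from line to line. Set

$$
\kappa=\ln\big((d+2)nLN\big),\qquad \eta=(d+1)\left(\frac{n\kappa^4}{N}\right)^{1/3}. \tag{4}
$$

In constructing the forecaster, we assume that $\eta\le\eta_0$ for a sufficiently small absolute constant $\eta_0\le1/2$. Otherwise, every forecast satisfies Theorem 1 below.

### 3.1. A Rank Inequality for the Marginal Distribution Model

We begin with the optimality conditions of (2).

**Lemma 1.** *A point $p\in CH(\mathscr X)$ solves (2) if and only if there is a vector $z\in\mathbb R^S$ such that*

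(i) *$P(\tilde U_j>z_j)=p_j$ for all $j\in S$;*

(ii) *$\sum_j\phi(z_j)(p_j-q_j)\ge0$ for every $q\in CH(\mathscr X)$ and every nondecreasing function $\phi$.*

*The vector $z$ can be chosen to take at most $b$ distinct values.*

Proof. See the appendix. □

The freedom to choose $\phi$ will remove all dependence on the scale and smoothness of the marginals. To use it, let $K=1+\lceil\eta^{-1}\ln(n/\eta)\rceil$ and introduce the probability levels

$$
\mathscr U=\{0\}\cup\{(1-\eta)^k:\ 1\le k\le K-1\}.
$$

A pair $(j,u)\in\mathscr N\times\mathscr U$ is called a *cell*. There are $M=nK$ cells. Given a trial forecast $q\in CH(\mathscr X)$, let $u_j$ be the largest level not exceeding $q_j$. Then $q_j-u_j\le\eta q_j+\eta/n$, and hence

$$
u\le q,\qquad \|q-u\|_1\le2\eta b. \tag{5}
$$

For $\beta\in\mathbb R^d$ and a vector $\theta\in\mathbb R^M$ of cell scores, define

$$
r_j=\beta'a_j+\theta_{j,u_j},\qquad w_k=\frac{q_k}{2b}+\frac1{2|S|},
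$$

$$
\rho_{\beta,\theta}(y,q)=\frac1b\sum_{j,k\in S}\operatorname{sgn}(r_j-r_k)\,(y_j-q_j)\,w_k, \tag{6}
$$

where $\operatorname{sgn}(0)=0$. The vector $w$ is a probability distribution on the menu. The statistic compares each product with a reference product drawn from $w$. It is positive when the products actually chosen rank higher than those forecast to be chosen.

**Proposition 1.** *For every MDM $(\beta,F)$ there is a score vector $\theta$ such that, in every situation and for every $q\in CH(\mathscr X)$, the solution $p$ of (2) satisfies*

$$
\rho_{\beta,\theta}(p,q)\ \ge\ \frac{\tau(p,q)^2}{2m}+\frac{\tau(p,q)}{2s}-7\eta . \tag{7}
$$

Proof. There are finitely many situations. For each, fix a vector $z$ from Lemma 1 with at most $b$ values, and call its level sets *blocks*.

For $u>0$, choose $\theta_{j,u}$ with $P(\tilde\epsilon_j>\theta_{j,u})=u$. Choose $\theta_{j,0}$ so large that $\beta'a_j+\theta_{j,0}>z_j$ in every situation offering $j$. By Lemma 1(i),

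$$
p_j>u_j\ \Rightarrow\ r_j>z_j,\qquad p_j<u_j\ \Rightarrow\ r_j<z_j. \tag{8}
$$

For $k\in S$, let $\phi_k(v)=\operatorname{sgn}(v-r_k)$ and

$$
\Gamma_k=\sum_j\big(\phi_k(r_j)-\phi_k(z_j)\big)(p_j-u_j).
$$

Every term of $\Gamma_k$ is nonnegative by (8). Lemma 1(ii) and (5) give

$$
\sum_j\phi_k(r_j)(p_j-q_j)\ \ge\ \sum_j\big(\phi_k(r_j)-\phi_k(z_j)\big)(p_j-q_j)\ \ge\ \Gamma_k-4\eta b. \tag{9}
$$

Put $\delta_j=(u_j-p_j)^+$ and $\delta(B)=\sum_{j\in B}\delta_j$. Suppose that $\delta_k>0$ and that $k$ lies in block $B$. Then $z_j=z_k>r_k$ for all $j\in B$. Keeping only the terms with $j\in B$ and $\delta_j>0$, we obtain

$$
\Gamma_k\ \ge\ \sum_{j\in B}\big(1-\operatorname{sgn}(r_j-r_k)\big)\delta_j\ \ge\ \delta_k. \tag{10}
$$

Thus $\sum_k\Gamma_k\ge\delta(S)$.

Next, multiply the first inequality in (10) by $\delta_k$ and sum over $k$. The sign terms cancel by antisymmetry. Since $q_k\ge\delta_k$ and there are at most $b$ blocks,

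$$
\sum_kq_k\Gamma_k\ \ge\ \sum_B\delta(B)^2\ \ge\ \frac{\delta(S)^2}{b}.
$$

Write $\tau=\tau(p,q)$. The coordinates of $p$ and of $q$ both sum to $b$, so $\sum_j(q_j-p_j)^+=b\tau$. By (5), $\delta(S)\ge b(\tau-2\eta)^+$. Averaging (9) with weights $w_k$ and dividing by $b$ now gives

$$
\rho_{\beta,\theta}(p,q)\ \ge\ \frac{((\tau-2\eta)^+)^2}{2b}+\frac{(\tau-2\eta)^+}{2|S|}-4\eta .
$$

The result follows from $b\le m$, $|S|\le s$, and $((\tau-2\eta)^+)^2\ge\tau^2-4\eta$. □

### 3.2. Forecasting with Unknown Marginals

By Proposition 1, it suffices to keep the cumulative statistic (6) small for every $(\beta,\theta)$. There are exponentially many rankings to guard against. However, on a finite range of integers the sign function is a combination of sines with logarithmic total weight. For a single sine, (6) is a quadratic form in a vector of complex phases. We can therefore control all rankings by controlling eigenvalues.

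Set

$$
R=(dL+2)\big((M+d)L\big)^{d+1},\qquad \Lambda=2+\ln(R+1),\qquad J=\max\{1,\lceil\pi dL\Lambda/\eta\rceil\},
$$

$$
\Xi=\frac{2\pi}{J}\{0,\dots,J-1\}^d,\qquad \ell=\ln(2M|\Xi|),\qquad \gamma=\sqrt{\ell M/N}.
$$

The frequency grid $\Xi$ is a single point when $d=0$. From (4) we have $\kappa/\eta\le N^{1/3}$ and $M\le2n\kappa/\eta$. It follows that $\Lambda\le C(d+1)\kappa$, $J\le C(d+1)LN$, and $\ell\le C(d+1)\kappa$. Consequently,

$$
\Lambda^2\gamma^2\le\frac{C(d+1)^3\kappa^4n}{\eta N}=C\eta^2. \tag{11}
$$

We fix $\eta_0$ small enough that $\gamma\le1/2$.

The forecaster works in $\mathbb C^{2M}$, whose coordinates we call *registers*. Initially each cell owns one register, and $M$ registers are unused. A heavily used cell will be moved to a fresh register, so that popular products do not dominate the eigenvalues.

In the current situation, consider a trial forecast $q$. Let $e_{c(j)}$ be the unit vector of the register now owned by cell $(j,u_j)$. For $y\in\mathscr X$ and $\xi\in\Xi$, define

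$$
f=\sum_{j\in S}\frac{y_j-q_j}{2b}\,e^{\mathrm i\xi'a_j}e_{c(j)},\qquad
g=\sum_{j\in S}w_j\,e^{\mathrm i\xi'a_j}e_{c(j)},\qquad
H_\xi(y,q)=\frac{fg^*-gf^*}{2\mathrm i}. \tag{12}
$$

Both $f$ and $g$ have $\ell_1$ norm at most one. Hence $H_\xi(y,q)$ is Hermitian with operator norm at most one. Let $D(y,q)$ be the diagonal matrix with entries $(|f_c|+|g_c|)/2$. It does not depend on $\xi$, and its trace is at most one.

Start with $A_\xi=0$ for all $\xi\in\Xi$ and with zero load on every register. Period $t$ has three steps.

*Step 1.* Compute

$$
\Phi=\sum_\xi\operatorname{tr}e^{A_\xi},\qquad W_\xi=e^{A_\xi}/\Phi.
$$

For fixed $q$, the matrix in (12) is linear in $y-q$. Reading off its coefficients gives a vector $h(q)\in[-1,1]^S$ with

$$
\sum_\xi\operatorname{tr}\big(W_\xi H_\xi(y,q)\big)=h(q)'(y-q)/b.
$$

*Step 2.* Let $I=2nN^2$ and take any $q_t^1\in\mathscr X_t$. Obtain $q_t^{i+1}$ as the Euclidean projection of $q_t^i+\frac{b}{nN}h(q_t^i)$ onto $CH(\mathscr X_t)$. Announce

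$$
\hat p_t=\frac1I\sum_{i=1}^Iq_t^i.
$$

*Step 3.* After observing $y_t$, let $H_{t\xi}$ and $D_t$ be the averages over $i$ of $H_\xi(y_t,q_t^i)$ and $D(y_t,q_t^i)$. Update

$$
A_\xi\leftarrow A_\xi+\gamma H_{t\xi}-\gamma^2H_{t\xi}^2.
$$

Add the diagonal of $D_t$ to the loads. Retire each active register whose load has reached $N/M$, and give its cell an unused register.

The total load is at most $N$, so at most $M$ registers are retired and the unused registers suffice.

**Proposition 2.** *For every sequence of situations and choices, and all $\beta\in\mathbb R^d$ and $\theta\in\mathbb R^M$,*

$$
\frac1{NI}\sum_{t=1}^N\sum_{i=1}^I\rho_{\beta,\theta}(y_t,q_t^i)\le C\eta.
$$

Proof. See the appendix. □

The two propositions give the main result.

**Theorem 1.** *For any process of situations and choices as in §2, the forecaster satisfies*

$$
\mathrm{Err}\ \le\ C\min\Big\{s(\eta+\Delta),\ \sqrt{m(\eta+\Delta)}\Big\},
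$$

*with $\Delta$ and $\eta$ given by (3) and (4). The forecaster is deterministic. For fixed $d$, its running time is polynomial in $n$, $N$, and $L$.*

Proof. Fix an MDM, and let $\theta$ be its score vector from Proposition 1. Put

$$
\Delta'=\frac1N\sum_tE\,\tau(\mu_t,p_t),\qquad \bar\tau=\frac1N\sum_tE\,\tau(p_t,\hat p_t).
$$

The points $q_t^i$ are determined before $y_t$ is observed, and (6) is affine in $y$. On taking expectations in Proposition 2, we may therefore replace $y_t$ by $\mu_t$. Replacing $\mu_t$ by $p_t$ changes the statistic by at most $2\tau(\mu_t,p_t)$. Proposition 1 and Jensen's inequality then yield

$$
\frac{\bar\tau^2}{2m}+\frac{\bar\tau}{2s}\le C\eta+2\Delta'.
$$

Since $\mathrm{Err}\le\bar\tau+\Delta'$ and $\Delta'\le1$, taking the infimum over the MDM proves the bound.

For fixed $d$, the grid $\Xi$ has polynomial size. Each period uses polynomially many matrix operations and projections onto a matroid base polytope, and these projections take polynomial time (Grötschel et al. 1988). It suffices to compute a rational approximation of $h(q)$ to accuracy $1/N$. This adds $O(1/N)$ to the right side of (16) in the appendix and changes only the constants. □

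When the observations are independent and identically distributed, pick $t$ uniformly at random and store the state of the forecaster before period $t$. Steps 1 and 2 then predict the choice probabilities in a new situation, with expected error $\mathrm{Err}$.

**Corollary 1.** *Suppose that situations are drawn independently from any fixed distribution and that choices follow any MDM. Expected error $\varepsilon$ on a new situation is attained with*

$$
N=\tilde O\left((d+1)^3\,n\,\min\left\{\frac{s^3}{\varepsilon^3},\ \frac{m^3}{\varepsilon^6}\right\}\right)
$$

*observations, where $\tilde O$ hides powers of $\ln((d+2)nL/\varepsilon)$. In particular, $\tilde O(n/\varepsilon^6)$ observations suffice for ordinary discrete choice without attributes, whatever the sizes of the menus.*

For bounded $s$ and $d$, the rate is optimal up to logarithms, even among forecasters with unlimited running time.

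**Proposition 3.** *Let $n\le N\le n^4/64$. There is a distribution on two-product menus without attributes for which every forecaster has $\mathrm{Err}\ge\frac1{60}(n/N)^{1/3}$ under some MDM.*

Proof. See the appendix. □

### 3.3. Independent Utilities

We now keep the marginals unknown but make the utilities independent. Each customer takes the offered product of largest utility, and there are no attributes.

We use the following assumption in the form given by Daniely and Vardi (2021). It concerns the generator of Goldreich (2000).

**Assumption 1.** *For every constant $a>1$ there are an integer $k$ and a predicate $Q:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\nu^a$ independent, uniformly random ordered $k$-tuples $T$ of distinct elements of $\{1,\dots,\nu\}$. Label them either by independent fair bits, or by $Q(\zeta_T)$ for one hidden, uniformly random $\zeta\in\{0,1\}^\nu$. As $\nu$ grows, no randomized polynomial-time algorithm distinguishes the two cases with advantage greater than $1/3$.*

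We would like to store each hidden bit in the marginal of a product, so that a menu evaluates $Q$. The obstacle is that the learner sees which product is chosen, and the share of a product normally reveals something about its own marginal. The next lemma removes this information exactly.

**Lemma 2.** *For every $Q:\{0,1\}^k\to\{0,1\}$ there are distributions $F_{i0},F_{i1}$ $(1\le i\le k)$ and $F_A,F_B,F_C$, all with bounded supports and bounded densities, and two distinct probability vectors $\pi^0,\pi^1$, with the following property. For every $v\in\{0,1\}^k$, independent utilities with marginals*

$$
F_{1v_1},\dots,F_{kv_k},F_A,F_B,F_C
$$

*have choice probabilities $\pi^{Q(v)}$.*

Proof. See the appendix. □

**Theorem 2.** *Suppose that Assumption 1 holds. For every integer $c\ge1$, there are a menu size $s$, an accuracy $\varepsilon>0$, and a finite list of distributions with bounded supports and bounded densities such that no randomized polynomial-time algorithm performs the following task.*

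*Given $n^c$ independent observations and a new menu, predict the choice probabilities with expected total variation error at most $\varepsilon$, for every distribution on menus of size $s$ and every model of independent utilities with marginals from the list.*

*In particular, independent utilities with unknown marginals cannot be learned in time polynomial in $n$ and $1/\varepsilon$.*

Proof. Take $k$ and $Q$ from Assumption 1 with $a=c+1$, and apply Lemma 2. Use $n=k\nu+3$ products, namely $A$, $B$, $C$, and the pairs $(i,l)$ with $i\le k$ and $l\le\nu$. Give product $(i,l)$ the marginal $F_{i\zeta_l}$. To a tuple $T$ associate the menu

$$
\{(1,T_1),\dots,(k,T_k),A,B,C\}.
$$

Its choice probabilities are $\pi^{Q(\zeta_T)}$. Set $s=k+3$ and $\varepsilon=\tau(\pi^0,\pi^1)/20$.

Suppose that a learner exists, and enforce its time bound on all inputs. For large $\nu$ we have $\nu^{c+1}\ge n^c+1$. Convert each of the first $n^c$ labeled tuples $(T,\lambda)$ into an observation by drawing a choice from $\pi^\lambda$. The two vectors are explicit constants, so this can be done with negligible error. Ask the learner about the menu of the next tuple, and guess the label $\lambda$ for which $\pi^\lambda$ is nearer to its answer.

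If the labels are $Q(\zeta_T)$, the observations follow the model just described. A wrong guess requires an error of at least $10\varepsilon$, so Markov's inequality shows that the guess is correct with probability at least $9/10-o(1)$. If the labels are fair bits, it is correct with probability $1/2$. The advantage exceeds $1/3$, contradicting Assumption 1. □

The obstruction is computational. The hard family has only $2^\nu$ members, so exhaustive search learns it to any fixed accuracy from $O(n)$ observations. If the same marginals and menus are used with the extremal coupling, Theorem 1 learns the choice probabilities from $\tilde O(n)$ observations in polynomial time.

## 4. Applications: Discrete Choice Modeling

### 4.1. Logit, Marginal Moment, and Cross-Nested Logit Models

Natarajan et al. (2009) compared three models empirically. Two of them are covered by Theorem 1.

**Example 1.** For $b=1$, Lemma 1 gives $p_j=P(\tilde U_j>z)$ for a common threshold $z$. Exponential errors of unit scale, with product-specific locations, give the multinomial logit model. The marginals

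$$
1-F_j(v)=\frac12\left(1-\frac{v}{\sqrt{v^2+\sigma_j^2}}\right)
$$

give the choice probabilities of the marginal moment model with variances $\sigma_j^2$. One forecaster handles both models, and any other continuous marginals with finite means, without being told which applies. If the data are within $\Delta$ of such a model, the additional error is $O(\sqrt\Delta)$, regardless of the size of the catalog or the menus.

The third model is cross-nested logit (Ben-Akiva and Bierlaire 1999). Product $j$ has deterministic utility $V_j$ and is allocated to the nests $\sigma$ in proportions $\alpha_{j\sigma}\ge0$ that sum to one. Write $\chi_{j\sigma}=\alpha_{j\sigma}e^{V_j}$. When every nest has scale parameter 2, the choice probabilities are

$$
p_j=\frac{\sum_\sigma\chi_{j\sigma}^2\,Y_\sigma^{-1/2}}{\sum_\sigma Y_\sigma^{1/2}},\qquad Y_\sigma=\sum_{l\in S}\chi_{l\sigma}^2, \tag{13}
$$

where nests with $Y_\sigma=0$ are omitted.

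**Proposition 4.** *Under Assumption 1, the conclusion of Theorem 2 also holds for the models (13) with unknown allocation parameters. The number of nests depends only on $c$, and the utilities $V_j$ may be given to the learner.*

Proof. See the appendix. □

Unknown allocations and unknown marginals are two ways of making the logit model more flexible. Under Assumption 1, only the second, coupled as in the MDM, preserves efficient learning from arbitrary menus.

### 4.2. Choice Under a Budget

Two forms of budget constraint fit the framework of §2.

**Example 2.** A customer selects at most $b$ products, subject to a quota for each of several disjoint categories. Add $b$ no-purchase alternatives, each with its own unknown continuous marginal. The feasible selections are then the bases of a truncated partition matroid. The menu, the quotas, and the budget $b\le m$ may change from one customer to the next. Without attributes, Corollary 1 learns the persistence values to normalized error $\varepsilon$ from $\tilde O(nm^3/\varepsilon^6)$ baskets, where $n$ includes the added alternatives.

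**Example 3.** A customer spends a monetary budget on divisible goods. The unit utilities $\tilde c_j$ are positive and continuously distributed, and both $\tilde c_j$ and $\ln\tilde c_j$ are integrable. Prices have the form $\lambda^{a_j}$, with $\lambda>1$ and $a_j\in\{0,\dots,L\}$.

The whole budget goes to the good with the largest ratio $\tilde c_j/\lambda^{a_j}$. By Lemma 1, the persistence values are

$$
p_j=P(\tilde c_j/\lambda^{a_j}>z)=P(\ln\tilde c_j-a_j\ln\lambda>\ln z)
$$

for a common $z>0$. They are therefore those of an MDM with $d=1$. Demand is learned from $\tilde O(n/\varepsilon^6)$ purchases, and the number of price levels enters this sample size only through logarithms.

The integer knapsack with unequal weights is not a matroid constraint in general, and our results do not cover it.

## 5. Conclusion

For discrete choice, and more generally for matroid constraints, the choice probabilities of the persistency model can be learned from individual choices with arbitrary continuous marginals of finite mean. For fixed accuracy, rank, and number of attributes, the sample size is nearly linear in the number of products. The running time is polynomial in the sample size and the range of the attributes. Under Assumption 1, no polynomial-time learner exists for independent utilities or for cross-nested logit with unknown allocations.

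Several questions remain. We do not know whether the rate $(n/N)^{1/3}$ can be attained efficiently for large menus. The running time is exponential in the number of attributes, and we have made no attempt to reduce the degree of the polynomial. The hardness results use small fixed accuracies and specially designed menus, so they leave room for positive results under other designs. Finally, it would be useful to obtain an explicit set of marginals from a sample of the same size.

## Appendix

**Proof of Lemma 1.** Let $\psi_j(x)$ be the $j$th term of (2) for $x\in[0,1]$, and $-\infty$ elsewhere. It is closed and concave, and

$$
\max_x\{\psi_j(x)-zx\}=E(\tilde U_j-z)^+.
$$

Since $F_j$ is continuous, the right side is differentiable with derivative $-P(\tilde U_j>z)$. By conjugacy, $z$ is a supergradient of $\psi_j$ at $x$ exactly when $P(\tilde U_j>z)=x$.

The average of all bases lies in $(0,1)^S$, so the subdifferential sum rule applies (Rockafellar 1970, Theorem 23.8). Thus $p$ is optimal if and only if some $z$ satisfies (i) and $p$ maximizes $z'x$ over $CH(\mathscr X)$.

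By the greedy theorem (Edmonds 1971), $p$ maximizes $z'x$ if and only if $\sum_{j\in B}p_j=\operatorname{rank}(B)$ for every upper level set $B=\{j:z_j\ge v\}$. For nondecreasing $\phi$, every upper level set of $\phi(z)$ is an upper level set of $z$. This proves the equivalence with (ii).

It also shows that each level set of $z$ carries an integer amount of $p$. The highest level set carries a positive amount, because the matroid has no loops. If a level set carries zero, raise its value to the next higher value of $z$. This preserves (i) and creates no new upper level set. After repeating the operation, every level set carries at least one unit, so there are at most $b$ of them. □

**Proof of Proposition 2.** The proof has four parts.

*Integer scores.* Consider the linear forms

$$
\beta'v+\theta_c-\theta_{c'},\qquad v\in\{-L,\dots,L\}^d,\quad c,c'\text{ cells}.
$$

We claim that some integer vector $(\bar\beta,\bar\theta)$ gives every form the same sign as $(\beta,\theta)$ does, with absolute value at most $R$.

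Require each form to be at least $1$, equal to $0$, or at most $-1$, according to its sign. A positive multiple of $(\beta,\theta)$ satisfies these conditions. A minimal face of the resulting polyhedron is an affine space defined by some of the conditions taken as equations. It contains a point obtained by setting some coordinates to zero and solving a nonsingular square subsystem. Multiply this point by the absolute value of the determinant of the subsystem.

The signs are preserved. By Cramer's rule, each nonzero coordinate is now, up to sign, an integer determinant of order at most $M+d$. At most $d+1$ of its columns come from $\beta$ or the right-hand side, and their entries are bounded by $L$. The remaining columns form a submatrix of the arc-node incidence matrix of a directed graph, which is totally unimodular. Expanding along the former columns bounds the determinant by $((M+d)L)^{d+1}$. This proves the claim.

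Let $\bar r_j$ denote the scores in (6) computed from $(\bar\beta,\bar\theta)$. Replacing $r$ by $\bar r$ leaves the statistic unchanged.

*Reduction to eigenvalues.* Put $P=R+1$. For $1\le l<P$, the sum $\sum_{x=1}^{P-1}\sin(\pi lx/P)$ equals $\cot(\pi l/(2P))$ for odd $l$ and zero for even $l$. Inverting the discrete sine transform gives, for integers $|x|\le R$,

$$
\operatorname{sgn}(x)=\sum_{\substack{1\le l<P\\ l\text{ odd}}}\frac2P\cot\left(\frac{\pi l}{2P}\right)\sin\left(\frac{\pi lx}{P}\right). \tag{14}
$$

The coefficients are positive. Since $\cot x\le1/x$ on $(0,\pi/2)$, their sum is at most $\frac4\pi(1+\frac12\ln P)\le\Lambda$.

Fix a frequency $\omega=\pi l/P$. Choose $\xi\in\Xi$ within $\pi/J$ of $\omega\bar\beta$ in each coordinate, modulo $2\pi$. Each register belongs to at most one cell during the whole run. Define $v\in\mathbb C^{2M}$ by giving the value $e^{-\mathrm i\omega\bar\theta_c}$ to every register of cell $c$, and the value $1$ to the registers never assigned. Then $\|v\|_2^2=2M$. In every period, (12) gives

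$$
2v^*H_\xi(y,q)v=\frac1b\sum_{j,k}\sin\!\Big(\xi'(a_j-a_k)+\omega(\bar\theta_{j,u_j}-\bar\theta_{k,u_k})\Big)(y_j-q_j)w_k .
$$

The attributes are integers, so each sine differs from $\sin(\omega(\bar r_j-\bar r_k))$ by at most $\pi dL/J\le\eta/\Lambda$. Also, $\|y-q\|_1/b\le2$. Summing over the expansion (14), we get

$$
\frac1I\sum_{t,i}\rho_{\beta,\theta}(y_t,q_t^i)\le4M\Lambda\,\max_{\xi\in\Xi}\left[\lambda_{\max}\Big(\sum_tH_{t\xi}\Big)\right]^++2\eta N. \tag{15}
$$

*Growth of the potential.* Fix a period and write $x^i=q_t^i/b$, $x=y_t/b$, and $\alpha=1/(nN)$. Projection does not increase the distance to $x$, so

$$
\|x^{i+1}-x\|_2^2\le\|x^i-x\|_2^2-2\alpha\,h(q_t^i)'(x-x^i)+\alpha^2n.
$$

Both $x^1$ and $x$ are probability vectors, so $\|x^1-x\|_2^2\le2$. Summing over $i$, as in Zinkevich (2003), gives

$$
\sum_\xi\operatorname{tr}(W_\xi H_{t\xi})=\frac1I\sum_ih(q_t^i)'(x-x^i)\le\frac1{\alpha I}+\frac{\alpha n}2=\frac1N. \tag{16}
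$$

The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for Hermitian $A$ and $B$ (Bhatia 1997). We also have $e^{x-x^2}\le1+x$ for $|x|\le1/2$. Together with (16), these show that the update in Step 3 multiplies $\Phi$ by at most $1+\gamma/N$. Initially $\Phi=2M|\Xi|=e^\ell$. After $N$ periods, therefore,

$$
\lambda_{\max}\Big(\gamma\sum_tH_{t\xi}-\gamma^2\sum_tH_{t\xi}^2\Big)\le\ell+\gamma\qquad\text{for every }\xi. \tag{17}
$$

*The quadratic term.* For any complex vector $x$, the bounds $\|f\|_1,\|g\|_1\le1$ and the Cauchy–Schwarz inequality give

$$
\|H_\xi(y,q)x\|_2^2\le\frac{|f^*x|^2+|g^*x|^2}2\le x^*D(y,q)x.
$$

By convexity of the squared norm, $H_{t\xi}^2\preceq D_t$. No register accumulates a load above $N/M+1$, so $\|\sum_tH_{t\xi}^2\|\le N/M+1$.

Substitute this into (17), and use $\ell/\gamma=\gamma N/M\ge2$:

$$
\lambda_{\max}\Big(\sum_tH_{t\xi}\Big)\le\frac\ell\gamma+1+\gamma\Big(\frac NM+1\Big)\le\frac{3\gamma N}{M}.
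$$

The right side of (15) is thus at most $(12\Lambda\gamma+2\eta)N$, which is at most $C\eta N$ by (11). □

**Proof of Proposition 3.** We use Assouad's method (Tsybakov 2009). Let $n_1=\lfloor n/2\rfloor$ and $G=\lceil(N/n)^{1/3}\rceil$. Then $G\le2(N/n)^{1/3}\le n/2$.

Introduce $G$ reference products, where the utility of reference product $i$ is uniform on $[2i,2i+1]$. Given bits $v_{ji}$, give each of $n_1$ further products $j$ a continuous distribution of bounded support. We require that it put no mass on any of these intervals and that

$$
P(\tilde U_j>2i)=g_{ji}:=\frac34-\frac{2i-v_{ji}}{4G},\qquad i=1,\dots,G.
$$

This is possible because $g_{ji}$ decreases in $i$ and lies in $[1/4,3/4]$.

On the menu consisting of product $j$ and reference product $i$, some common threshold in $[2i,2i+1]$ satisfies Lemma 1. Hence $p_j=g_{ji}$. Draw the menus independently and uniformly from these $n_1G$ pairs, and draw the bits uniformly.

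Changing one bit changes one choice probability by $1/(4G)$. The Kullback–Leibler divergence between the two laws of at most $N$ observations is at most

$$
\frac{N}{n_1G}\cdot\frac{(4G)^{-2}}{3/16}=\frac{N}{3n_1G^3}\le1.
$$

By Pinsker's inequality, their total variation distance is at most $2^{-1/2}$. In every period and on every menu, the expected error averaged over the bits is therefore at least

$$
\frac{1-2^{-1/2}}{8G}\ge\frac1{60}\Big(\frac nN\Big)^{1/3}.
$$

Some choice of the bits makes $\mathrm{Err}$ at least this large. □

**Proof of Lemma 2.** We describe independent arrival times and let utility be the negative of arrival time. The first product to arrive is chosen. The product with marginal $F_{iv_i}$ is called product $i$.

Put

$$
G=2^k,\qquad h=\frac1{4G(k+1)},\qquad \lambda_r=1-\frac{r-1}{4G}\quad(1\le r\le2G+1).
$$

Divide $[0,8G]$ into $2G$ stages, each made of four intervals of unit length. Assign a pattern $\sigma(r)\in\{0,1\}^k$ to stage $r$, so that $\sigma(1),\dots,\sigma(G)$ enumerate $\{0,1\}^k$ and $\sigma(2G+1-r)=\sigma(r)$. Numbers $\omega_\sigma\in(0,1)$ will be chosen below.

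In stage $r$, with pattern $\sigma$, the nonzero hazard rates on the four intervals are as follows.

1. Each product $i$ with $v_i\ne\sigma_i$ has rate $h$.
2. Products $A$ and $B$ have rates $h\omega_\sigma$ and $h(1-\omega_\sigma)$.
3. Each product $i$ with $v_i=\sigma_i$ has rate $h$.
4. Product $C$ has rate $\ln(\lambda_r/\lambda_{r+1})-(k+1)h$.

The last rate is nonnegative because $\lambda_{r+1}/\lambda_r\le1-1/(4G)\le e^{-(k+1)h}$. A product that has not arrived by time $8G$ arrives uniformly on $[8G,8G+1]$.

The marginal of product $i$ depends only on $i$ and $v_i$, and those of $A$, $B$, and $C$ do not depend on $v$. All supports and densities are bounded.

For every $v$, the total hazard over stage $r$ is $\ln(\lambda_r/\lambda_{r+1})$. Thus the probability of no arrival before stage $r$ is $\lambda_r$. The two stages sharing a pattern have total weight

$$
\lambda_r+\lambda_{2G+1-r}=2-\frac{2G-1}{4G}=:\bar\lambda,
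$$

which is the same for all patterns. The final interval contributes the same constant to every choice probability.

Given no earlier arrival, the probability that product $i$ wins in a stage with pattern $\sigma$ is a function $f_i(\sigma\oplus v)$, where $\oplus$ denotes addition modulo 2. It does not depend on $\omega_\sigma$, because the rates of $A$ and $B$ sum to $h$. The stages together contribute $\bar\lambda\sum_\sigma f_i(\sigma\oplus v)$, which is independent of $v$. The choice probability of $C$ is also independent of $v$.

The contribution of the stages to the choice probability of $A$ is

$$
\bar\lambda(1-e^{-h})\sum_\sigma e^{-h|\sigma\oplus v|}\,\omega_\sigma ,
$$

where $|\cdot|$ counts ones. The matrix $\mathscr K_h=(e^{-h|\sigma\oplus v|})_{v,\sigma}$ is the $k$th tensor power of

$$
\begin{pmatrix}1&e^{-h}\\e^{-h}&1\end{pmatrix}.
$$

It is therefore positive definite and has constant row sums. Regard $Q$ as a vector indexed by $\{0,1\}^k$, and choose

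$$
\omega=\tfrac12\mathbf 1+c_0\,\mathscr K_h^{-1}Q, \tag{18}
$$

with $c_0>0$ rational and small enough that every entry lies in $(0,1)$.

The choice probability of $A$ is now a constant plus $\bar\lambda(1-e^{-h})c_0Q(v)$. That of $B$ is determined by the others. The whole vector depends only on $Q(v)$, and we take $\pi^0$ and $\pi^1$ to be its values when $Q(v)$ is $0$ and $1$. For small $c_0$, these are distinct probability vectors. □

**Proof of Proposition 4.** Use the products and menus in the proof of Theorem 2, omitting $C$. Take one nest for each $\sigma\in\{0,1\}^k$, and set

$$
\chi_{(i,l),\sigma}=\mathbb I(\sigma_i\ne\zeta_l),\qquad \chi_{A\sigma}=\sqrt{\omega_\sigma},\qquad \chi_{B\sigma}=\sqrt{1-\omega_\sigma}.
$$

These numbers define a cross-nested logit model with $V_j=\ln\sum_\sigma\chi_{j\sigma}$, which does not depend on $\zeta$.

On the menu of a tuple $T$, put $v=\zeta_T$. Then $Y_\sigma=1+|\sigma\oplus v|$. The substitution $\sigma\mapsto\sigma\oplus v$ shows that the denominator of (13) is independent of $v$. The same holds for the numerator of each product $(i,T_i)$.

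The numerator of $A$ is $(\mathscr K\omega)_v$, where

$$
\mathscr K=\Big((1+|\sigma\oplus v|)^{-1/2}\Big)_{v,\sigma}=\frac1{\sqrt\pi}\int_0^\infty h^{-1/2}e^{-h}\,\mathscr K_h\,dh.
$$

This matrix is positive definite and has constant row sums. Choose $\omega$ by (18) with $\mathscr K$ in place of $\mathscr K_h$. The numerator of $A$ becomes a constant plus $c_0Q(v)$. The choice probabilities are again $\pi^{Q(v)}$ for two fixed, distinct vectors, and the proof of Theorem 2 applies with $s=k+2$. □
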